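# Exact Sum Capacity of the Symmetric $K$-user Gaussian Interference Channel with Moderately Weak Interference and Small Cross Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sum capacity of the fully connected symmetric Gaussian interference channel with $K\ge3$ users in a regime where treating interference as noise is far from optimal. Let $g$ be the cross gain, $P$ the power, $m=K-1$ and $b=m|g|^2$. For the complex channel with $|g|^2\le 1/(256m^3)$ and $P|g|^2(\operatorname{Im}g)^4\ge1$, the sum capacity is exactly
$$\frac K2\log\frac{(1+P+bP)(1+b)^2}{4mb}.$$
For the real channel it is half of this value on a nonempty open set of parameters, described by an arithmetic condition. The optimal scheme superposes a Gaussian private codeword on a lattice common codeword, and each receiver decodes only the sum of the interfering common codewords. For a fixed non-real phase and $\mathrm{INR}=\mathrm{SNR}^\alpha$, the result covers every $\alpha\in(2/3,1)$ at sufficiently high SNR. For $\alpha\in(0,1/2)\cup(1/2,2/3)$ we obtain the sum capacity up to a vanishing gap.

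## I. Introduction

The sum capacity of the two-user Gaussian interference channel (GIC) is known under strong interference [2]–[4] and under noisy interference [5]–[7]. Tan and Jafar [8] recently enlarged the region where treating interference as noise (TIN) is optimal. The Han–Kobayashi (HK) scheme is always within one bit of capacity [9], although Gaussian HK coding is not always exactly optimal [10].

For $K$ users, Chaluvadi, Madhuri and Bhashyam [1] gave conditions under which *simple* HK (S-HK) schemes achieve sum capacity. These schemes use Gaussian codebooks without rate splitting, and each interferer is either decoded in full or treated as noise. They leave out two tools that matter when several interferers are well above the noise but below the desired signal: decoding only part of the interference, and decoding only its sum [11].

The symmetric channel is the standard test case for these tools. Its sum capacity is known under noisy interference [7], under very strong interference [12], and at special gains such as $g=1$ and $g=\sqrt{-1}$ (see [13]). Its generalized degrees of freedom were found in [14]. Ordentlich, Erez and Nazer [15] approximated the sum capacity of the real channel to within a constant, outside an outage set of gains. Further upper bounds appear in [13]. To our knowledge, no exact result was available in the moderately weak regime $\mathrm{SNR}^{2/3}<\mathrm{INR}<\mathrm{SNR}$.

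In this paper we find the sum capacity in that regime, for small cross gains away from the real axis and for an open set of real gains. The main contribution is the converse. It applies to arbitrary codes and charges them exactly for two effects: the private parts of the interferers raise the noise floor, and a sum of $m$ common codewords has more entropy than one codeword.

## II. Channel model and lattice HK schemes

The channel is
$$y_i=x_i+g\sum_{j\ne i}x_j+z_i,\qquad i\in[K],\quad K\ge3,$$
with power constraint $P$ at each transmitter. In the complex channel, $g\in\mathbb C$ and $z_i\sim\mathcal{CN}(0,1)$. In the real channel, $g\in\mathbb R$ and $z_i\sim\mathcal N(0,1)$. Rates are stated for the complex channel and **must be halved for the real channel**. Logarithms are natural. Throughout, $g\neq0$ and
$$m=K-1,\qquad b=m|g|^2,\qquad p=\frac{1-b}{1+b}.$$

In a *lattice HK scheme*, each user sends a common codeword from a coset of one shared lattice, plus a Gaussian private codeword of power $Q$. Each receiver recovers its own common codeword and the sum of the other common codewords. It then decodes its private codeword.

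In the proofs, a block of $n$ symbols is a vector in $\mathbb R^N$, with $N=2n$ or $N=n$. It is scaled so that the noise is standard Gaussian and the power constraint is $P$ per real coordinate. Multiplication by $g$ is $|g|$ times an orthogonal map. **All entropies and mutual informations are multiplied by $2/N$.** Both models then obey the same formulas.

## III. Sum capacity results

We first give the rate of the lattice HK scheme, then an upper bound, and finally conditions under which they meet.

**Theorem 1.** *For $0\le Q<P$, let $\nu=1+(1+b)Q$, $P'=(P-Q)/\nu$, and*
$$G=\sqrt{\frac{1+P'+bP'}{m}},\qquad \mu=\min_{(s,t)\in\mathbb Z^2\setminus\{0\}}\Big(s^2+\frac{t^2}{m}+P'|s+tg|^2\Big).$$
*All users can simultaneously achieve any rate below*
$$R(Q)=\log\frac{\nu}{1+bQ}+\log\min\{G,\mu\}.$$

The proof is in Appendix A. The architecture is that of [15]. The analysis uses a random lattice ensemble as in [16] and keeps all constants, as was done for the multiple access channel in [17].

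**Theorem 2.** *If*
$$|g|^2\le\frac1{256m^3}\qquad\text{and}\qquad |g|^2P\ge64m^2,\tag{1}$$
*then*
$$C_{\rm sum}\le C^*:=\frac K2\log\frac{(1+P+bP)(1+b)^2}{4mb}.$$

*Proof outline.* The full proof is in Appendices B and C. We measure the entropy of noisy linear observations of the inputs against a Gaussian reference whose variance is the optimal *private* power $Q=p/b$. In suitable coordinates, this entropy has a monotone gradient. Monotonicity gives an upper bound on the output entropy. It also gives a lower bound on the interference entropy, which contains the term $\log m$. The remaining terms form the integral of a decreasing function against an explicit signed measure, and this integral is nonpositive. ∎

Some remarks on this proof follow.

- No common or private parts are assumed to exist in the code.
- Comparing normalized Gaussian observations along a path was used for two-user TIN in [8], with the full power as reference. Auxiliary observations were used in [18], and Lemma 1(e) is a form of the smart genie of [7].
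- The term $\log m$ plays the role of a discrete entropy power inequality (compare [19]). The observation that produces it is modelled on Costa's dirty-paper auxiliary [20].

**Theorem 3.** *Suppose that (1) holds and that*
$$s^2+\frac{t^2}{m}+(bP-p)|s+tg|^2\ \ge\ |g|\sqrt{1+P+bP}\quad\text{for all }(s,t)\in\mathbb Z^2\setminus\{0\}.\tag{2}$$
*Then $C_{\rm sum}=C^*$. In particular, $C_{\rm sum}=C^*$ in each of the following cases.*

1. *The channel is complex, $|g|^2\le1/(256m^3)$ and $P|g|^2(\operatorname{Im}g)^4\ge1$.*
2. *The channel is real and $(g,P)$ is sufficiently close to a point with $g^2<1/(256m^3)$, $1/g\in\mathbb Z+\frac12$ and $P=9/(m^2g^6)$.*

*Proof.* (Converse) This is Theorem 2.

(Achievability) Take $Q=p/b$ in Theorem 1. Then $\nu=1/b$, $1+bQ=2/(1+b)$, $P'=bP-p$ and $G=|g|\sqrt{1+P+bP}$. Condition (2) says that $\mu\ge G$, and then $KR(Q)=C^*$.

In case 1, $|g|^2P\ge|g|^{-4}$, so (1) holds. The left side of (2) is at least
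$$P'(\operatorname{Im}g)^2\ge\tfrac32|g|^2P(\operatorname{Im}g)^2\ge\tfrac32|g|\sqrt P\ge G.$$

In case 2, (1) holds strictly at the given point. Multiply (2) by $b$. The right side is at most $3.01$, and the left side is at least $t^2g^2+8.99(t+s/g)^2$.

- If $|t+s/g|\ge1$, the left side is at least $8.99$.
- Otherwise $s\ne0$ and $|tg|\ge|s|-|g|$. For $|s|\ge2$ the left side exceeds $3.9$. For $|s|=1$ we have $|t+s/g|\ge\frac12$, so it exceeds $3.19$.

The minimum of a positive definite form over $\mathbb Z^2\setminus\{0\}$ is continuous in its coefficients. Hence (2) also holds nearby. ∎

**Corollary 1.** *Consider the complex channel with $g=P^{(\alpha-1)/2}e^{\mathrm i\vartheta}$, where $K,\alpha,\vartheta$ are fixed. As $P\to\infty$,*
$$\frac{C_{\rm sum}}K=o(1)+\begin{cases}(1-\alpha)\log P-\log m,&0<\alpha<\frac12,\\[2pt] \alpha\log P,&\frac12<\alpha<\frac23,\\[2pt] (1-\frac\alpha2)\log P-\log(2m),&\frac23<\alpha<1,\ \sin\vartheta\ne0.\end{cases}$$
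*In the last case, $C_{\rm sum}=C^*$ for all sufficiently large $P$.*

*Proof.* The last case follows from Theorem 3, because $P|g|^2(\operatorname{Im}g)^4=P^{3\alpha-2}\sin^4\vartheta\to\infty$.

The first case uses a standard genie argument. Give receiver $i$ the signal $V_i=\sqrt b\,X_i+Z_i'$, with independent standard Gaussian $Z_i'$. Then
$$I(X_i;Y_i)\le h(V_i)-h\Big(g\sum_{j\ne i}X_j+Z_i\Big)+\log\Big(1+bP+\frac P{1+bP}\Big).$$
By the Shannon–Stam inequality, the first two terms have a nonpositive sum over $i$. The last term and the TIN rate both equal $\log(1/b)+o(1)$.

In the second case, the two-user bound $R_i+R_j\le2\log\big(1+|g|^2P+P/(1+|g|^2P)\big)$ of [9] gives the converse. For achievability take $Q=4m|g|^4P$, so that $P'\le1/(4m|g|^4)$. Then $G\ge|g|^2P'$. For large $P$ we also have $\mu\ge|g|^2P'$, by checking three cases:

- if $s=0$, the form is at least $|g|^2P'$;
- if $s\ne0$ and $|tg|\le\frac12$, it is at least $P'/4$;
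- if $|tg|>\frac12$, it is at least $1/(4m|g|^2)$.

Hence $R(Q)\ge\log\frac{|g|^2(P-Q)}{1+bQ}=\alpha\log P-o(1)$. ∎

### A. Relation with existing sum capacity results

The leading terms in Corollary 1 are the generalized degrees of freedom of [14]. For $2/3<\alpha<1$ and $\sin\vartheta\neq0$, the two-user bound [9]
$$R_i+R_j\le\log\frac{(1+P)(1+P+|g|^2P)}{1+|g|^2P}\tag{3}$$
exceeds the capacity per user by $\log(2m)+o(1)$.

The S-HK schemes of [1] lose a constant fraction of the sum capacity in this range. Either some receiver decodes all users, or every receiver treats some interferer as noise. Their sum rate is therefore at most
$$\max\Big\{\log(1+P+bP),\ K\log\Big(1+\frac P{1+|g|^2P}\Big)\Big\}.\tag{4}$$

Some arithmetic condition is unavoidable in Theorem 3. A real channel with rational $g$ has fewer than $K/2$ degrees of freedom [21], so it cannot attain $C^*$ for large $P$. We do not prove that (2) itself is necessary.

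The proofs of Theorems 1–3 use only that every receiver hears $m\ge2$ interferers with gain $g$ and that every transmitter disturbs $m$ receivers. They therefore apply to all such networks, including the circular Wyner model with $m=2$.

## IV. Numerical results

The table evaluates the formulas for $K=3$ and purely imaginary $g$ with $|g|^2=2^{-11}$. Entries are in bits per user per complex channel use.

| $P$ | TIN | S-HK limit (4) | Capacity | Bound (3) |
|---|---|---|---|---|
| $2^{33}$ | 10.00 | 11.00 | 20.00 | 22.00 |
| $2^{40}$ | 10.00 | 13.33 | 23.50 | 25.50 |
| $2^{60}$ | 10.00 | 20.00 | 33.50 | 35.50 |

These powers are far above practical values. This is because the moderately weak regime begins near $P=|g|^{-6}$ and (1) requires small $|g|$. The constants in (1) have not been optimized.

## V. Conclusions

For small cross gains satisfying (1) and (2), rate splitting with lattice alignment achieves the sum capacity of the symmetric $K$-user GIC exactly. The converse shows that no code in this regime can lower the combined cost of private interference and alignment. Larger cross gains, real gains violating (2), and the exact value for $1/2<\alpha<2/3$ are not settled here.

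## Appendix A: Proof of Theorem 1

We use the standard inner bound for single-user decoding with time sharing [22, Ch. 6], applied to blocks. If the inputs are conditionally independent given $J$ and meet the power constraints on average, then rates below $I(X_i;Y_i\mid J)$ are achievable.

If $\min\{G,\mu\}\le1$, private codewords alone suffice. Otherwise fix $0<r<\log\min\{G,\mu\}$.

**Construction.** For small $\Delta>0$, let $U_1,\dots,U_K$ have i.i.d. coordinates, obtained by symmetrically quantizing and truncating $\mathcal N(0,P')$ to a finite subset of $\Delta\mathbb Z$. We can arrange that the variance is at most $P'$ and that
$$H(U_j)=\log(2\pi eP'/\Delta^2)+o_\Delta(1),$$
where $o_\Delta(1)\to0$ as $\Delta\to0$. Choose a prime $\ell$ within a factor of two of $(2\pi eP'e^{-r}/\Delta^2)^{N/2}$. For small $\Delta$, it grows exponentially in $N$.

Let $\mathbf a$ be uniform on $\mathbb F_\ell^N$ and independent of everything else. Define $\chi(u)=\mathbf a\cdot(u/\Delta)\bmod\ell$, whose kernel is the shared lattice, and put
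$$J=(\mathbf a,\chi(U_1),\dots,\chi(U_K)).$$
Given $J$, the $U_j$ are independent, and $H(U_j\mid J)\ge r-o_\Delta(1)-o(1)$ as $N\to\infty$.

User $j$ sends $X_j=\sqrt\nu\,U_j+V_j$, with independent $V_j\sim\mathcal N(0,QI)$. After division by $\sqrt\nu$, receiver $i$ observes
$$y=U_i+gT_i+Z,\qquad T_i=\sum_{j\ne i}U_j,$$
where $Z$ is standard Gaussian and independent of the $U_j$ and $\mathbf a$.

**Decoding.** The receiver knows $\chi(U_i)$ and $\chi(T_i)$. Among the possible pairs $(u,u')$ with these values, it minimizes
$$|u|^2/P'+|u'|^2/(mP')+|y-u-gu'|^2.$$
An error requires a nonzero difference $z=(z_1,z_2)$ with $\chi(z_1)=\chi(z_2)=0$ and
$$z^{\mathsf T}\mathbf Az+2z\cdot\xi\le0.\tag{5}$$
Here
$$z^{\mathsf T}\mathbf Az=\frac{|z_1|^2}{P'}+\frac{|z_2|^2}{mP'}+|z_1+gz_2|^2,\qquad \xi=\Big(\frac{U_i}{P'}-Z,\ \frac{T_i}{mP'}-\bar gZ\Big).$$
We have $\det\mathbf A=(G/P')^{2N}$ and $\operatorname{Cov}\xi\preceq\mathbf A$. The components of $\xi$ at different channel uses are i.i.d.

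The entries of $z/\Delta$ are bounded independently of $N$. Thus, for large $N$, the rank of $(z_1/\Delta,z_2/\Delta)$ is the same over $\mathbb Q$ and over $\mathbb F_\ell$. Fix $\theta>0$. Below, $\theta'$ denotes a quantity that tends to zero with $\theta$ and $\Delta$. We count grid points by volume, using that a ball of squared radius $dv$ in $\mathbb R^d$ has volume at most $(2\pi ev)^{d/2}$.

*Rank two.* With probability tending to one, $\xi^{\mathsf T}\mathbf A^{-1}\xi\le2N(1+\theta)$. Then (5) confines $z$ to an ellipsoid containing at most $\big((1+\theta')2\pi eP'/(G\Delta^2)\big)^N$ grid points. Each passes the two checks with probability $\ell^{-2}$. Their total contribution is $O\big(((1+\theta')e^r/G)^N\big)$.

*Rank one.* Here $z=(sw,tw)$ with coprime integers $s,t$ and $0\ne w\in\Delta\mathbb Z^N$. Only a bounded number of pairs $(s,t)$ occur. Put $q=s^2+t^2/m+P'|s+tg|^2\ge\mu$. With probability tending to one, $|s\xi_1+t\xi_2|^2\le(1+\theta)Nq/P'$. Then (5) confines $w$ to a ball of squared radius at most $(1+\theta)NP'/\mu$. Each $w$ passes the checks with probability $\ell^{-1}$. Their total contribution is $O\big(((1+\theta')e^r/\mu)^{N/2}\big)$.

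Both contributions vanish when $\theta$ and $\Delta$ are small. By Fano's inequality, $H(U_i,T_i\mid Y_i,J)=o(1)$. Consequently
$$I(X_i;Y_i\mid J)\ge H(U_i\mid J)+I(V_i;Y_i\mid U_i,T_i,J)-o(1)\ge r+\log\frac{\nu}{1+bQ}-o_\Delta(1)-o(1).$$
Let $N\to\infty$, then $\Delta\to0$, and then $r\uparrow\log\min\{G,\mu\}$. ∎

## Appendix B: A monotone gradient for entropy

Let $X=(X_1,\dots,X_d)$ consist of independent, zero-mean, finitely supported vectors in $\mathbb R^N$. Matrices of size $d\times d$ act on this list. The Gram matrix of a list has entries $N^{-1}\mathbb E[X_k\cdot X_l]$. For symmetric $0\preceq E\prec I$, define
$$Y_E=E^{1/2}X+(I-E)^{1/2}Z,\qquad\Phi(E)=h(Y_E)-h(Z),$$
where $Z$ is an independent standard Gaussian list. Write $\varphi_k(e)$ for the corresponding function of the single vector $X_k$. For a column $w$ with $|w|<1$, an orthogonal change of coordinates gives
$$\Phi(ww^{\mathsf T})=h\Big(\sum_kw_kX_k+\sqrt{1-|w|^2}\,Z_1\Big)-h(Z_1).\tag{6}$$

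**Lemma 1.** *The function $\Phi$ has a continuous gradient $\Theta$. Whenever all arguments lie in its domain, the following hold.*

(a) *If $E\preceq E'$, then $\Theta(E)\succeq\Theta(E')$. For diagonal $E$, we have $\Phi(E)=\sum_k\varphi_k(E_{kk})$ and $\Theta(E)=\operatorname{diag}(\varphi_k'(E_{kk}))$. Also $\Theta(0)=\operatorname{Gram}(X)-I$.*

(b) *For $A,B\succeq0$ and $E'\succeq E+A$,*
$$\Phi(E+A)-\Phi(E)\ge\Phi(E+A+B)-\Phi(E+B),\qquad \Phi(E+A)-\Phi(E)\ge\operatorname{tr}\big(A\Theta(E')\big).$$

(c) $\Phi(E+ww^{\mathsf T})-\Phi(E)\le\log\big(1+w^{\mathsf T}\Theta(E)w\big)$.

(d) *For a unit vector $u$, $\frac{d}{de}\Phi(euu^{\mathsf T})\ge\sum_ku_k^2\varphi_k'(e)$.*

(e) *For $d=2$, the quantity $\Phi(E)-\varphi_2\big(E_{22}+\frac{E_{12}^2}{1-E_{11}}\big)$ is nondecreasing in $E_{22}$.*

*Proof.* Put $\Gamma=(I-E)^{-1}-I$, which is increasing in $E$. The observation $Y_E$ is statistically equivalent to $y=\Gamma X+B_\Gamma$, where $B_\Gamma$ is Gaussian noise with covariance $\Gamma\otimes I_N$. Thus
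$$\Phi(E)=I(X;y)+\log\det(I-E).$$
By the matrix I-MMSE relation [23], $I(X;y)$ is continuously differentiable on $\{\Gamma\succeq0\}$. In our normalization, its gradient is $M=\operatorname{Gram}(X-\mathbb E[X\mid y])$. Hence
$$\Theta=(I+\Gamma)M(I+\Gamma)-(I+\Gamma).$$

(a) Let $\zeta=\mathbb E[X-B_\Gamma\mid y]$. Since $X-B_\Gamma=(I+\Gamma)X-y$, the error of this estimate has Gram matrix $(I+\Gamma)M(I+\Gamma)$. By orthogonality,
$$\Theta=\operatorname{Gram}(X)-I-\operatorname{Gram}(\zeta).$$
For $\Gamma'\succeq\Gamma$, construct $y'=y+(\Gamma'-\Gamma)X+B'$ with independent Gaussian $B'$ of covariance $(\Gamma'-\Gamma)\otimes I_N$. Then $y'$ is sufficient for $X$ given $(y,y')$, and $X-B_\Gamma-B'$ is a function of $(X,y')$. Therefore
$$\zeta'=\mathbb E[X-B_\Gamma-B'\mid y,y'],\qquad \mathbb E[\zeta'\mid y]=\zeta.$$
So $\operatorname{Gram}(\zeta')\succeq\operatorname{Gram}(\zeta)$, which proves monotonicity. This is the conditional-expectation argument behind the Fisher information inequality [24]. The other assertions follow from independence.

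(b) Integrate $\operatorname{tr}(A\Theta(E+tA))$ over $t\in[0,1]$ and use (a).

(c) Put $\omega=w^{\mathsf T}(I+\Gamma)w<1$. Adding $ww^{\mathsf T}$ to $E$ adds $vv^{\mathsf T}$ to $\Gamma$, where $v=(I+\Gamma)w/\sqrt{1-\omega}$. By the Gaussian maximum-entropy bound, $I(X;y)$ increases by at most
$$\log(1+v^{\mathsf T}Mv)=\log\frac{1+w^{\mathsf T}\Theta w}{1-\omega}.$$
The determinant term changes by $\log(1-\omega)$.

(d) Apply (a) to $euu^{\mathsf T}\preceq eI$.

(e) Let $e=E_{22}+E_{12}^2/(1-E_{11})$. Then $\det(I-E)=(1-E_{11})(1-e)$ and $\Gamma_{22}=e/(1-e)$. By the chain rule, the quantity in (e) equals $I(X_1;y)+\log(1-E_{11})$. Increasing $E_{22}$ increases $\Gamma$, so it cannot decrease $I(X_1;y)$. ∎

## Appendix C: Proof of Theorem 2

By Fano's inequality, it suffices to bound $\sum_iI(X_i;Y_i)$ for independent, finitely supported inputs at every blocklength. We may assume zero means and $\mathbb E|X_i|^2=NP$. Indeed, as in [8], subtract the means and append one symbol with an independent random sign to carry the unused energy. This does not reduce the unnormalized mutual informations.

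Put
$$Q=\frac pb,\qquad L=\frac PQ-1,\qquad e_*=\frac{1-b}2,\qquad\eta=\frac1{8m},\qquad\varepsilon=\frac1{8m^2}.$$
Condition (1) gives
$$b\le\frac{\varepsilon}{32}=\frac{\eta^2}4,\qquad L\ge bP-1\ge32m^3.\tag{7}$$

Define
$$\tilde X_k=\frac{X_k}{\sqrt Q},\qquad \tilde S_i=\frac{g}{|g|\sqrt m}\sum_{j\ne i}\tilde X_j.$$
Let $\varphi_k$ and $\sigma_i$ be their scalar functions from Appendix B. The orthogonal factor $g/|g|$ does not affect $\sigma_i$. Write $\varphi$ and $\sigma$ for the averages over users, and put $f=\varphi'$. By Lemma 1(a) and (d),
$$f\text{ and }\sigma'\text{ are nonincreasing},\qquad\sigma'\ge f.\tag{8}$$

For a vector $V\in\mathbb R^N$, let $D(V)=\log(\mathbb E|V|^2/N)+h(Z)-h(V)$ be its entropy deficit from a white Gaussian vector of the same power. Let $D_Y$ be the average of $D(Y_i)$.

Let $\Phi_i$ be the function of the pair $(\tilde X_i,\tilde S_i)$, and put $c=(\sqrt p,\sqrt{bp})^{\mathsf T}$. Then $|c|^2=1-b$ and $\sqrt b\,Y_i=c_1\tilde X_i+c_2\tilde S_i+\sqrt b\,Z_i$. By (6),
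$$h(Y_i)-h(Z)=\Phi_i(cc^{\mathsf T})-\log b=\log(1+P+bP)-D(Y_i).$$
Similarly, $h(Y_i\mid X_i)-h(Z)=\log(1+p)+\sigma_i(e_*)$. Use each expression for $h(Y_i)$ once, and let $\Psi$ be the average of $\Phi_i(cc^{\mathsf T})$. This gives
$$\frac2K\sum_iI(X_i;Y_i)=\log\frac{(1+P+bP)(1+b)^2}{4b}+\Psi-2\sigma(e_*)-D_Y.$$
It remains to prove
$$\Psi-2\sigma(e_*)\le D_Y-\log m.\tag{9}$$

### Step 1: An upper bound on the output entropy

Put $\rho=8bp^2-bp\in[0,8b]$, and define
$$E_1=\begin{pmatrix}p&\sqrt b\,p\\ \sqrt b\,p&8bp^2\end{pmatrix},\qquad E_2=\begin{pmatrix}7/16&\sqrt b\,p\\ \sqrt b\,p&8bp^2\end{pmatrix}.$$
The matrix $E_1$ is obtained from $cc^{\mathsf T}$ by adding $\rho$ to its last entry. The argument of $\varphi_2$ in Lemma 1(e) changes from $bp/(1-p)=e_*$ to $e_*+\rho<1$. Thus $E_1\prec I$ and
$$\Phi_i(cc^{\mathsf T})-\sigma_i(e_*)\le\Phi_i(E_1)-\sigma_i(e_*+\rho).$$

With $u=(1/\sqrt8,\sqrt{8b}\,p)^{\mathsf T}$, we have $E_1=\operatorname{diag}(p-\frac18,0)+uu^{\mathsf T}$ and $E_2=\operatorname{diag}(\frac5{16},0)+uu^{\mathsf T}$. The first inequality of Lemma 1(b), with $B=uu^{\mathsf T}$, gives
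$$\Phi_i(E_1)-\Phi_i(E_2)\le\varphi_i(p-\tfrac18)-\varphi_i(\tfrac5{16}).$$

Next define
$$\beta_2=\varepsilon-8bp^2,\qquad\beta_1=\frac{bp^2}{\beta_2},\qquad e_1=\frac7{16}+\beta_1.$$
By (7), $\beta_2\ge3\varepsilon/4$, $\beta_1\le1/24$ and $e_1<e_*$. For $z=(\sqrt{\beta_1},-\sqrt{\beta_2})^{\mathsf T}$ we have $E_2+zz^{\mathsf T}=\operatorname{diag}(e_1,\varepsilon)$. The second inequality of Lemma 1(b) gives
$$\Phi_i(E_2)\le\varphi_i(e_1)+\sigma_i(\varepsilon)-\beta_1\varphi_i'(e_1)-\beta_2\sigma_i'(\varepsilon).$$
Combining the three bounds and averaging,
$$\Psi-\sigma(e_*)\le\int_{5/16}^{p-1/8}f+\varphi(e_1)-\beta_1f(e_1)-\int_\varepsilon^{e_*+\rho}\sigma'-\beta_2\sigma'(\varepsilon).\tag{10}$$

### Step 2: A lower bound on the interference entropy

Fix a receiver $i$. In this step, $\Phi$ and $\Theta$ refer to its $m$ interferers $(\tilde X_k)_{k\ne i}$. Let $\mathbf u_j$ be the coordinate vector of interferer $j$, and let $\mathbf 1$ be the all-ones vector. Define
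$$A=\frac{\mathbf1\mathbf1^{\mathsf T}}{8m},\qquad B_j=(\tfrac14+\eta)(I-\mathbf u_j\mathbf u_j^{\mathsf T}),\qquad w_j=\frac{2\cdot\mathbf1-\mathbf u_j}{\sqrt L},\qquad F_j=w_jw_j^{\mathsf T}.$$
Then $\Phi(A)=\sigma_i(1/8)$ and $|w_j|^2=(4m-3)/L\le\varepsilon$. Lemma 1(b) gives
$$\Phi(A+F_j)\ge\Phi(F_j)-\Phi(B_j+F_j)+\Phi(A+B_j+F_j).\tag{11}$$
We treat the four terms in order.

*The left side.* Write
$$\sqrt L\,w_j=\frac{2m-1}{m}\mathbf1+v_j,\qquad v_j=\frac{\mathbf1}m-\mathbf u_j.$$
Here $\sum_jv_j=0$ and $|v_j|^2=1-1/m$. The cross terms cancel on averaging, and $\Theta(A)\preceq\Theta(0)=LI$. Therefore
$$\frac1m\sum_jw_j^{\mathsf T}\Theta(A)w_j\le\frac{(2m-1)^2}{mL}\sigma_i'(\tfrac18)+1-\frac1m.$$
Put $\tau=(2m-1)/L$. Lemma 1(c) and concavity of the logarithm yield
$$\frac1m\sum_j\Phi(A+F_j)\le\sigma_i(\tfrac18)+\log\frac{2m-1}m+\tau\sigma_i'(\tfrac18).\tag{12}$$

*The first term on the right.* Let $W_{ij}=\sum_k(w_j)_k\tilde X_k+\sqrt{1-|w_j|^2}\,Z$. Its power is $1+L|w_j|^2=4m-2$. By (6),
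$$\Phi(F_j)=\log(4m-2)-D(W_{ij}).\tag{13}$$

*The second term.* The matrix $\Theta(B_j)$ is diagonal, with $j$th entry $L$. Lemma 1(c) and $\log(2+x)\le\log2+x/2$ give
$$\Phi(B_j+F_j)\le\log2+\sum_{k\ne i,j}\Big[\varphi_k(\tfrac14+\eta)+\frac2L\varphi_k'(\tfrac14+\eta)\Big].\tag{14}$$

*The third term.* Let $C_j=\frac14(I-\mathbf u_j\mathbf u_j^{\mathsf T})+\varepsilon\mathbf u_j\mathbf u_j^{\mathsf T}$. For $x\in\mathbb R^m$, Cauchy–Schwarz applied to $x_j=\mathbf1^{\mathsf T}x-\sum_{k\ne j}x_k$ gives
$$\varepsilon x_j^2\le\eta\Big[(\mathbf1^{\mathsf T}x)^2+\sum_{k\ne j}x_k^2\Big].$$
This says that $C_j\preceq A+B_j$. Also $A+B_j+F_j\preceq(\frac38+\eta+\varepsilon)I\preceq\frac12I$. By Lemma 1(b),
$$\Phi(A+B_j+F_j)\ge\varphi_j(\varepsilon)+\sum_{k\ne i,j}\varphi_k(\tfrac14)+\sum_{k\ne i}(A+B_j+F_j-C_j)_{kk}\,\varphi_k'(\tfrac12).\tag{15}$$
The coefficients in the last sum add up to
$$a=\frac18+(m-1)\eta-\varepsilon+\frac{4m-3}L>0.$$

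Insert (12)–(15) in (11) and average over all $i\ne j$. Every user occurs equally often in each role. The constants combine to
$$\log(4m-2)-\log2-\log\frac{2m-1}m=\log m.$$
Writing $D_W$ for the average of $D(W_{ij})$, we obtain
$$\begin{aligned}\sigma(\tfrac18)\ge{}&\log m-D_W+\varphi(\varepsilon)+af(\tfrac12)-\tau\sigma'(\tfrac18)\\&-(m-1)\int_{1/4}^{1/4+\eta}f-\frac{2m-2}Lf(\tfrac14+\eta).\end{aligned}\tag{16}$$

### Step 3: The inequality $D_W\le D_Y$

Apply Appendix B again, now dividing the inputs by $\sqrt P$ instead of $\sqrt Q$. Denote the *negatives* of the resulting functions by $\psi_k$ for user $k$, by $\psi_i^S$ for the normalized interference sum, and by $\Omega_i$ for the pair at receiver $i$.

All these vectors have unit power, so $\Theta(0)=0$. By Lemma 1(a), the functions are nonnegative and nondecreasing, and the scalar ones are convex and vanish at zero. Let $\psi$ be the average of the $\psi_k$. Integrating Lemma 1(d) shows that the average of the $\psi_i^S$ is at most $\psi$.

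The noise accounts for a fraction $(1-|w_j|^2)/(4m-2)\ge2\eta$ of the power of $W_{ij}$. Integrating Lemma 1(d) in the direction of $w_j$ and averaging gives
$$D_W\le\psi(1-2\eta).\tag{17}$$

Put $t=1-\eta/2$. By (7), $t\le P/(1+P+bP)$. Consider
$$E_3=\begin{pmatrix}t&\sqrt b\,t\\ \sqrt b\,t&bt\end{pmatrix},\qquad E_4=\begin{pmatrix}t&\sqrt b\,t\\ \sqrt b\,t&2bt^2/\eta\end{pmatrix}.$$
The matrix $E_3$ is a smaller multiple of the rank-one matrix that describes $Y_i/\sqrt{1+P+bP}$. Hence $\Omega_i(E_3)\le D(Y_i)$.

The matrix $E_4$ differs from $E_3$ only by a larger last entry, and $E_4\succeq\operatorname{diag}(1-\eta,0)$. For $E_4$, the argument of $\varphi_2$ in Lemma 1(e) is $4bt^2/\eta\le\eta$, by (7). In particular $E_4\prec I$. Therefore
$$\psi_i(1-\eta)\le\Omega_i(E_4)\le\Omega_i(E_3)+\psi_i^S(\eta)\le D(Y_i)+\psi_i^S(\eta).$$
A convex function vanishing at zero is superadditive. Averaging and using (17) thus gives
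$$D_W\le\psi(1-2\eta)\le\psi(1-\eta)-\psi(\eta)\le D_Y.\tag{18}$$

### Step 4: Combining the bounds

Write
$$\Psi-2\sigma(e_*)=[\Psi-\sigma(e_*)]-\sigma(\tfrac18)-\int_{1/8}^{e_*}\sigma',$$
and insert (10), (16) and (18). By (8), $\tau\sigma'(1/8)\le\tau\sigma'(\varepsilon)$. By (7), $\tau\le\varepsilon/2\le\beta_2$. After this substitution, every occurrence of $\sigma'$ has a nonpositive coefficient, so (8) lets us replace $\sigma'$ by $f$. We obtain
$$\Psi-2\sigma(e_*)\le D_Y-\log m+\int f\,d\lambda,$$
where $\lambda=\lambda_+-\lambda_-$ and
$$\begin{aligned}\lambda_+&=\mathrm{Leb}_{[5/16,\ p-1/8]}+(m-1)\mathrm{Leb}_{[1/4,\ 1/4+\eta]}+\frac{2m-2}L\delta_{1/4+\eta},\\ \lambda_-&=\mathrm{Leb}_{[1/8,\ e_*]}+\mathrm{Leb}_{[e_1,\ e_*+\rho]}+\beta_1\delta_{e_1}+(\beta_2-\tau)\delta_\varepsilon+a\delta_{1/2}.\end{aligned}$$
Here $\mathrm{Leb}$ is Lebesgue measure on the indicated interval, and $\delta_x$ is a unit mass at $x$.

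Substituting the definitions, the total mass of $\lambda$ is
$$p-2e_*-\rho+8bp^2+\frac{(2m-2)+(2m-1)-(4m-3)}L=p(1+b)-(1-b)=0.$$

We claim that $\Lambda(x):=\lambda([0,x])\le0$ for every $x$.

- For $x<\frac14$, there is no positive mass in $[0,x]$.
- For $\frac14\le x\le\frac12+8b$, use $(m-1)\eta+(2m-2)/L\le m\eta=\frac18$ to get
$$\Lambda(x)\le\tfrac18+(x-\tfrac5{16})_+-\big(\min\{x,e_*\}-\tfrac18\big).$$
For $x\le\frac5{16}$, the right side equals $\frac14-x\le0$. For larger $x$, it is at most $-\frac1{16}+9b<0$.
- For $x>\frac12+8b$, all of $\lambda_-$ lies in $[0,x]$. Thus $\Lambda(x)$ is at most the total mass, which is zero.

Since $f$ is continuous and nonincreasing, integration by parts gives
$$\int f\,d\lambda=\int\Lambda\,d(-f)\le0.$$
This proves (9), and hence Theorem 2. ∎
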